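# Flow Matching Learns a Numerical Solver: Convergence, Speed and Failure in PDE Solving

Claude

*Autonomous unpublished manuscript*

## Abstract

A well-posed PDE has one solution. An accurate Flow Matching network would therefore reveal that solution in one evaluation, and integrating the flow would add nothing. The important case is a network too weak to be accurate, which existing guarantees do not cover. We prove that in this case the standard loss can train a convergent numerical solver. Suppose that each output sees the noisy field but only the local data of the problem, so that direct regression is impossible. Then the minimizer of the loss performs damped nonlinear Jacobi relaxation, up to an error that vanishes with the noise. For strongly convex variational problems and for max-norm contractive schemes, its flow reaches the exact solution from every initial field. The training distribution needs only a coverage condition. With heavy-tailed data and a modified sampler, inverse-polynomial excess loss suffices. For linear problems with Gaussian forcing, we determine the exact error exponent for every receptive field. On an $N^d$ Poisson grid, geometric Euler steps reach small error in $O(N^2)$ steps, whereas uniform steps need $e^{\Omega(N^2)}$. On Helmholtz problems the optimal flow diverges, and averaging overlapping patch predictions restores convergence for every invertible system.

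## 1. Introduction

Classical solvers for partial differential equations (PDEs) repeat a simple local update until the equation holds everywhere. Neural operators replace this loop with one learned map from the problem to its solution (Li et al., 2021; Wu et al., 2024). Generative solvers bring the loop back: they start from noise and refine it with a network trained by denoising or Flow Matching (Lippe et al., 2023; Lipman et al., 2023; Huang et al., 2024).

Li et al. (2026) asked why a generative method should suit a problem with a unique answer, and whether it can hallucinate. Their FlowPDE framework rests on the observation that an energy-descending solver can be reparameterized as a flow. The network, however, is trained on straight lines from noise to solutions. It never sees a solver, an energy or a residual. To justify the method, one needs the converse statement, that this training produces a solver.

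There is reason to doubt the converse. For a one-point target $x^*$, the exact velocity is $(x^*-x)/(1-t)$. The convergence theorem of Li et al. (2026) assumes that the network approximates this field, and such a network already solves the PDE in one pass. For the same reason, denoising with an accurate score adds no scalable serial computation on deterministic tasks (Diaz Chao et al., 2026). Yet generative training often beats regression on such tasks (Pan et al., 2025; Li et al., 2026). What does Flow Matching learn when the network cannot represent the solution operator?

In this paper, we answer this question for networks with limited access to the PDE condition. We show that the minimizer of the loss is asymptotically a damped Jacobi iteration (Theorem 3.2), and that its flow converges globally to the exact solution for two broad classes of nonlinear problems (Theorem 3.3). The velocity error of this flow need not be small at any time. Convergence comes from a sign property of its local corrections. This property survives imperfect training, which gives a guarantee in terms of the excess loss within the restricted class (Theorem 3.4).

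We then determine the limits of the mechanism. The solver runs for a time equal to the logarithm of the noise range, so adding uniform steps is exponentially inefficient (Theorem 4.1). For linear problems with an arbitrary receptive field, training selects a sparse approximate inverse, whose spectrum decides between convergence and divergence (Theorem 4.2). In particular, uniqueness of the solution does not prevent hallucination, and lowering the loss can turn a convergent flow into a divergent one (Corollary 4.3).

## 2. Preliminaries

### 2.1. Classical and Neural PDE Solvers

After discretizing a PDE and solving the $i$-th equation for the $i$-th unknown, we obtain

$$x_i=\varphi_i(x_{U_i};P_i),\qquad i=1,\dots,n. \tag{1}$$

The stencil $U_i$ excludes $i$ and has at most $m$ nodes, and we put $V_i=U_i\cup\{i\}$. The local datum $P_i$ contains the forcing at node $i$. It may also contain the geometry, coefficients and global parameters. Each $\varphi_i$ is measurable and is $\kappa$-Lipschitz in $x_{U_i}$ for the Euclidean norm $|\cdot|$. We write $P=(P_1,\dots,P_n)$ and usually omit it from the notation.

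**Numerical methods** The defect of a field $y$ is $\delta_i(y)=y_i-\varphi_i(y_{U_i})$, and damped Jacobi relaxation is $y\leftarrow y-\eta\,\delta(y)$. It is classically analyzed in the following two settings (Ortega and Rheinboldt, 1970; Bertsekas and Tsitsiklis, 1989).

**Assumption 2.1** (Stable scheme). One of the following holds, with constants independent of $P$.

- **(V)** Each $\varphi_i$ minimizes an energy $\Phi_P$ along coordinate $i$. The energy is $\mu$-strongly convex, is $\mu_0$-strongly convex along each coordinate, and has an $L$-Lipschitz gradient.
- **(M)** The map $\varphi$ is a $(1-\mu)$-contraction, $0<\mu\le1$, for a norm $\|e\|_\beta=\max_i|e_i|/\beta_i$ with $0<\beta_i\le1$.

In either case, Eq. (1) has a unique solution $x^*$. Case (V) covers uniformly elliptic variational problems, including nonlinear ones and those with rough coefficients. Case (M) covers upwind convection–diffusion and monotone schemes for discounted Bellman and Isaacs equations. It also covers every explicit time-stepping scheme with a Lipschitz update, using weights that grow geometrically in time. We set $\omega=1/(1+\kappa^2)$ and

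$$(\lambda,\eta_0,G)=\begin{cases}\big(\omega\mu/(2L),\ \mu_0/L,\ \sqrt{nL/\mu}\big)&\text{in case (V)},\\[2pt] \big(\omega\mu/2,\ 1,\ 1/\min_i\beta_i\big)&\text{in case (M)}.\end{cases} \tag{2}$$

**Neural solvers** Hsieh et al. (2019) obtain correct fixed points by building a classical solver into the network. Shi et al. (2026) analyze a learned corrector as a relaxed Picard iteration. They use the logarithmic time change below and obtain a power-law rate for uniform steps. Their analysis assumes that the learned map is a contraction, which they note is not guaranteed by training. Here both stability and exactness are derived from the loss.

### 2.2. Conditional Flow Matching

Let $P$ be random with $\mathbb E|x^*|^2<\infty$, and let $x_0\sim\mathcal N(0,I)$ be independent of $P$. Conditional Flow Matching (Lipman et al., 2023) minimizes

$$\mathcal L(v)=\int_0^1\mathbb E\,\big|v\big((1-t)x_0+tx^*,t,P\big)-(x^*-x_0)\big|^2\,dt \tag{3}$$

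and then integrates $\dot x_t=v(x_t,t,P)$ from $x_0$. We use the standard variables

$$y=x/t,\qquad \sigma=(1-t)/t,\qquad s=\log(1/\sigma),\qquad D=x+(1-t)v.$$

Training inputs become $y=x^*+\sigma x_0$, and $D(y,\sigma)$ is a denoiser. The ODE and its Euler scheme on a grid $0=t_0<t_1<\cdots$ become, exactly,

$$\frac{dy}{ds}=D(y,\sigma)-y,\qquad y_{k+1}=y_k+\eta_k\big(D(y_k,\sigma_k)-y_k\big),\quad \eta_k=1-\frac{\sigma_{k+1}}{\sigma_k}\quad(k\ge1). \tag{4}$$

Kamb and Ganguli (2025) identified optimal local denoisers as local posterior means, and showed that limits of their flow are locally consistent with the training set. Gottwald et al. (2025) proved sampling guarantees when the true score is nearly local. Neogi and Iqbal (2026) studied the spread of correlations in local models by effective field theory. The view of a denoiser as an approximate projection is due to, among others, Permenter and Yuan (2024). We build on these ideas to prove global convergence when the true field is far from local.

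## 3. Method

We first identify the minimizer of Eq. (3) and prove that it solves the PDE. We then treat networks that only approach the minimum.

### 3.1. Trained Flow Matching as a Classical PDE Solver

**Point-wise conditioning** A field $v$ is *point-wise conditioned* if each $v_i$ is a measurable function of $(x_{V_i},t,P_i)$. We place no bound on its complexity. The sets $U_i$ may be enlarged at will, so the network may see the entire noisy field. It does not see the forcing at other nodes.

Let $q_i$ be the conditional law of $x^*_{U_i}$ given $P_i$, and let $z(w)=(\varphi_i(w),w)\in\mathbb R^{V_i}$. The minimizer of Eq. (3) in this class is a conditional expectation. Its continuous version has the denoiser

$$D_i(y,\sigma)=\frac{\int\varphi_i(w)\,e^{-|z(w)-y_{V_i}|^2/2\sigma^2}\,q_i(dw)}{\int e^{-|z(w)-y_{V_i}|^2/2\sigma^2}\,q_i(dw)}. \tag{5}$$

**Assumption 3.1** (Coverage). For almost every $P$ there is $\Lambda<\infty$ such that, for all $i$, all $w$ and all $\rho\in(0,1]$,
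$$q_i(B(w,\rho))\ge\exp\big(-\Lambda(1+|w|^2+\log(1/\rho))\big).$$

This holds for nonlinear equations with nondegenerate Gaussian forcing under the conditions of Proposition A.1. It also makes regression impossible. Since $q_i$ has full support, $x_i^*$ is not determined by $P_i$ unless $\varphi_i$ is constant.

**Theorem 3.2** (The learned step is a Jacobi step). *Under Assumption 3.1, for almost every $P$ there is a constant $C$ such that, for all $y\in\mathbb R^n$ and $\sigma\le1$,*

$$D(y,\sigma)=y-\Omega\,\delta(y)-g,\qquad \|g\|_\infty\le C\sigma\sqrt{\log(e/\sigma)}\,(1+|y|), \tag{6}$$

*where $\Omega=\Omega(y,\sigma)$ is diagonal with entries in $[\omega,1]$.*

*Proof.* Fix $i$ and translate so that $y_{V_i}=0$. By reflection, we may assume that $\delta:=\delta_i(y)\ge0$. Put $\kappa'=\sqrt{1+\kappa^2}$. Let $z(w^\circ)$ be a nearest point to $0$ on the graph of $\varphi_i$, at distance $h$. The graph contains $(-\delta,0)$, and $\delta\le|\varphi_i(w)|+\kappa|w|\le\kappa'|z(w)|$ for every $w$. Hence $\delta/\kappa'\le h\le\delta$. Define $X(w)=|z(w)|^2-h^2\ge0$.

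We first locate the points of the graph with small $X$. The open ball $B(0,h)$ lies strictly above the graph. By the Lipschitz bound, so does its sum with the cone $\mathcal C=\{p:p_i\ge\kappa|p_{U_i}|\}$. Every $z=z(w)$ is therefore at distance at least $h$ from $\mathcal C$.

Use Moreau's decomposition $z=p+u$, where $p$ is the projection onto $\mathcal C$, $u$ lies in the polar cone, and $p\perp u$. Then $|u|\ge h$, so $|p|^2\le X$. Vectors in the polar cone satisfy $-u_i\ge|u|/\kappa'$. Thus $-z_i\ge h/\kappa'-\sqrt X$, while $-z_i\le|z|\le h+\sqrt X$. This gives

$$\omega\delta-\sqrt X\le-z_i\le\delta+\sqrt X. \tag{7}$$

Next we show that $X$ is small under the posterior $\pi=Z^{-1}e^{-X/2\sigma^2}q_i$. Since $\mathrm{KL}(\pi\|q_i)\ge0$, we have $\mathbb E_\pi X\le2\sigma^2\log(1/Z)$. On $B(w^\circ,\rho)$ we have $X\le2h\kappa'\rho+\kappa'^2\rho^2$, which bounds $Z$ from below. Averaging Eq. (7) under $\pi$ now gives $y_i-D_i=\omega_i\delta+g_i$, with $\omega_i\in[\omega,1]$ and

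$$g_i^2\le2h\kappa'\rho+\kappa'^2\rho^2+2\sigma^2\log\frac1{q_i(B(w^\circ,\rho))}\qquad\text{for all }\sigma,\rho>0. \tag{8}$$

In the original coordinates, $|w^\circ-y_{U_i}|\le h\le|\delta_i(y)|\le C(1+|y|)$. Taking $\rho=\sigma^2$ and applying Assumption 3.1 proves Eq. (6). □

The damping $\Omega$ may depend on the state and the time, but it stays positive. In case (V), Eq. (6) says that the trained flow follows a diagonally preconditioned negative gradient of $\Phi_P$, up to a vanishing error. This is the converse of the solver-to-flow correspondence of Li et al. (2026), and it leads to our main result.

**Theorem 3.3** (Flow Matching solves the PDE). *Suppose that Assumptions 2.1 and 3.1 hold, and let $v$ be the point-wise conditioned minimizer of Eq. (3). For almost every $P$ and every $x_0\in\mathbb R^n$, the flow exists uniquely on $[0,1)$ and*

$$|x_t-x^*|\le C(1-t)^\lambda. \tag{9}$$

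*Euler steps with $\sigma_{k+1}=(1-\eta)\sigma_k$, where $0<\eta<\eta_0$, satisfy $|y_k-x^*|\le C(1-\eta\lambda)^k$. The constants $C$ are independent of $t$ and $k$.*

The proof is in Appendix B.1. The exponent $\lambda$ does not depend on the training distribution, and no differentiability of the scheme is needed.

### 3.2. Solving with Imperfect Networks

A trained network approximates Eq. (5) only on typical inputs, where the defect is comparable to $\sigma$. The flow can leave this region, because $\sigma$ may fall faster than the error. We avoid this by querying all noise levels and letting each node use the level that matches its own defect.

**Setup** Given $\Lambda\ge1$ and $\nu>0$, call $P$ *regular* if $\|x^*\|_\infty\le\Lambda$ and, for all $i$, $w$ and $\rho\le1$,

$$q_i(B(w,\rho))\ge\Big(\frac{\rho}{\Lambda(1+|w|)}\Big)^\nu.$$

Proposition A.1 verifies this for Student forcing, with polynomial $\Lambda$. For a target accuracy $\varepsilon\le1/2$, put

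$$H=\frac{C_0\,n\Lambda G}{\eta_0\lambda\varepsilon},\qquad B=C_1\sqrt{\log H}.$$

Draw $\sigma_0$ uniformly from $[H,2H]$, and set $\sigma_j=2^{-j}\sigma_0$ for $j\le J=\lceil3\log_2H\rceil$.

**Multilevel sampler** Let $\hat D$ be the denoiser of a field $\hat v$. Start at $x=0$ and repeat the following round $\lceil4\log H/(\eta_0\lambda)\rceil$ times.

1. For $j=0,\dots,J$, draw $y^j$ uniformly from $x+[-\sigma_j,\sigma_j]^n$ and compute $u^j=y^j-\hat D(y^j,\sigma_j)$.
2. For each $i$, set $u_i=u_i^j$ for the first $j$ with $|u_i^j|\ge3B\sigma_j$. If there is no such $j$, set $u_i=0$.
3. Update $x\leftarrow x-\eta_0u/2$.

The sampler calls only the network and never evaluates the equation.

**Theorem 3.4** (Small excess loss suffices). *Suppose that Assumption 2.1 holds. There are constants $C_0,C_1,C$, depending only on $(m,\kappa,\nu)$, such that for every point-wise conditioned $\hat v$ the sampler makes $O(\log^2H/(\eta_0\lambda))$ network calls and returns $x$ with*

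$$\Pr\big(\|x-x^*\|_\infty>\varepsilon\big)\le\Pr(P\text{ is not regular})+H^C\big(\mathcal L(\hat v)-\mathcal L(v)\big). \tag{10}$$

The proof is in Appendix B.2. Only the excess over the best point-wise conditioned field enters Eq. (10), and $\mathcal L(v)$ itself may be large. For a uniformly elliptic variational problem on an $N^d$ grid, $m$, $\kappa$ and $\eta_0$ are constants and $\lambda\asymp N^{-2}$. With polynomial $\Lambda$, the cost is $O(N^2\log^2(N/\varepsilon))$ calls.

## 4. Model Analysis

We now consider linear systems $Ax=b$ with fixed invertible $A$, where matching upper and lower bounds are possible. Let $\Delta$ denote the nearest-neighbor Laplacian on the torus $\mathbb Z_N^d$, in grid units.

### 4.1. Point-wise Conditioning

**Setup** Let $d\le3$ and $A=-\Delta+N^{-2}I$, which discretizes the screened Poisson equation on the unit torus. Let $P_i=b_i$, and let $U_i$ consist of the $2d$ neighbors of $i$. The $b_i$ are i.i.d. centered Gaussians, scaled so that $\mathbb E(x_i^*)^2=1$. The relative error of an estimate is $\mathrm{Err}=(\mathbb E|\hat x-x^*|^2/n)^{1/2}$. Euler grids have the form $0=t_0<\dots<t_K=1$ with $K\ge2$.

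**Theorem 4.1** (Solver time is the logarithm of the noise range). *There are constants $c,C>0$ such that the following hold for all large $N$.*

*(i) Every predictor whose $i$-th output sees $b$ only within distance $cN$ of $i$ has $\mathrm{Err}\ge c$.*

*(ii) On the grid $\sigma_k=2^{-k}$, $1\le k<K$, the Flow Matching minimizer has $\mathrm{Err}\le Ce^{-cK/N^2}$.*

*(iii) On every grid, it has $\mathrm{Err}\ge c\,(\sigma_{K-1}/\sigma_1)^{C/N^2}$. In particular, uniform steps give $\mathrm{Err}\ge cK^{-2C/N^2}$.*

The proof is in Appendix B.3. A nearest-neighbor flow thus outperforms every regressor whose receptive field is a small fixed fraction of the domain. Uniform steps, however, need $K=e^{\Omega(N^2)}$ to reach a small constant error. Zhang et al. (2026) prove a related limit on the sequential depth of Lipschitz flows. Here the obstruction is derived for the loss minimizer, and part (ii) shows that it is sharp up to the constants.

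### 4.2. Wider Conditioning

**Setup** Let $b$ be any nondegenerate Gaussian vector. Output $i$ now sees $b_{W_i}$ and $x_{V_i}$. The window $W_i$ is arbitrary, and $V_i$ contains $i$ and the supports of the rows $a_j$ of $A$ with $j\in W_i$. Let $\Pi_i$ be the orthogonal projector onto the span of these rows, and let $M$ be the matrix whose $i$-th row is the $i$-th row of $\Pi_i$. Equivalently,

$$M=SA,\qquad S=\arg\min\big\{\|I-SA\|_F:\ S_{ij}=0\text{ for }j\notin W_i\big\}. \tag{11}$$

This $S$ is the sparse approximate inverse of numerical linear algebra (Grote and Huckle, 1997).

We also consider *patch averaging*, as used in image generation (Bar-Tal et al., 2023). Each patch $(V_p,W_p)$ satisfies the same support condition, and the sets $W_p$ cover all equations. A separate head minimizes the loss on all of $V_p$, given $(x_{V_p},t,b_{W_p})$. At node $i$, the $n_i$ available predictions are averaged. In this case we put $M=\operatorname{diag}(n_i)^{-1}\sum_p\Pi_p$, a weighted block Cimmino matrix (Elfving, 1980).

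**Theorem 4.2** (Exact error exponent). *In either setting, let $\alpha$ be the smallest real part of an eigenvalue of $M$. For every $b$, the flow of the minimizer satisfies*

$$\big(\mathbb E_{x_0}|x_t-x^*|^2\big)^{1/2}=(1-t)^{\alpha+o(1)}\qquad\text{as }t\to1. \tag{12}$$

**Corollary 4.3** (Convergence and hallucination). *In (i) and (ii), let $W_i$ be the Euclidean lattice ball of radius $r$ around $i$, where $r=0$ or $r\ge r_0(d)$.*

*(i) Poisson converges. For $A=-\Delta+N^{-2}I$, we have $N^2\alpha\to\alpha_r>0$ as $N\to\infty$, and $\alpha_r\sim r^2/(2d+4)$ as $r\to\infty$.*

*(ii) Helmholtz diverges. Let $A=-\Delta-zI$, with $z\in(0,4d)$ transcendental. Then $A$ is invertible, but for each such $r$ we have $\alpha<0$ for all large $N$.*

*(iii) Lower loss can destroy convergence. There is an $8\times8$ system satisfying both (V) and (M) for which $\alpha>0$ when each output sees one entry of $b$, and $\alpha<0$ when it sees that entry and six more.*

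*(iv) Patch averaging gives $\alpha>0$ for every invertible $A$.*

The proofs are in Appendices B.4 and B.5. When $\alpha<0$, the target is still a single point, but the trained flow amplifies its initial noise without bound.

## 5. Conclusion

We proved that straight-line Flow Matching turns a point-wise conditioned network into a convergent solver for broad classes of nonlinear PDEs, even though that network cannot regress the solution. The learned solver is Jacobi relaxation, and it descends the physical energy without being shown it. The same analysis gives two design rules: space the noise levels geometrically, and average overlapping patch predictions when the operator is indefinite.

## Impact Statement

This work is theoretical. It shows that an optimally trained generative solver can diverge on a well-posed problem, which is a reason to check residuals before relying on its output.

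## References

O. Bar-Tal, L. Yariv, Y. Lipman, and T. Dekel. MultiDiffusion: Fusing diffusion paths for controlled image generation. In *ICML*, 2023.

D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

J. Diaz Chao, K. Preechakul, Y. Liu, and Y. Bai. The seriality gap in video diffusion models. arXiv:2607.13031, 2026.

T. Elfving. Block-iterative methods for consistent and inconsistent linear equations. *Numerische Mathematik*, 1980.

G. A. Gottwald, S. Liu, Y. Marzouk, S. Reich, and X. T. Tong. Localized diffusion models. arXiv:2505.04417, 2025.

M. J. Grote and T. Huckle. Parallel preconditioning with sparse approximate inverses. *SIAM Journal on Scientific Computing*, 1997.

J.-T. Hsieh, S. Zhao, S. Eismann, L. Mirabella, and S. Ermon. Learning neural PDE solvers with convergence guarantees. In *ICLR*, 2019.

J. Huang, G. Yang, Z. Wang, and J. J. Park. DiffusionPDE: Generative PDE-solving under partial observation. In *NeurIPS*, 2024.

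M. Kamb and S. Ganguli. An analytic theory of creativity in convolutional diffusion models. In *ICML*, 2025.

L. Levine and Y. Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. *Potential Analysis*, 2009.

T. Li, T. Huang, H. Zhou, Y. Ma, M. Guo, H. Wu, C. Gan, M. Long, and W. Matusik. FlowPDE: Understanding and justifying Flow Matching in PDE solving. In *AI4Physics Workshop at ICML*, 2026.

Z. Li, N. Kovachki, K. Azizzadenesheli, B. Liu, K. Bhattacharya, A. Stuart, and A. Anandkumar. Fourier neural operator for parametric partial differential equations. In *ICLR*, 2021.

Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. In *ICLR*, 2023.

P. Lippe, B. S. Veeling, P. Perdikaris, R. E. Turner, and J. Brandstetter. PDE-Refiner: Achieving accurate long rollouts with neural PDE solvers. In *NeurIPS*, 2023.

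N. Neogi and N. Iqbal. Information spreading in diffusion models from effective field theory. arXiv:2608.14308, 2026.

J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

C. Pan, G. Anantharaman, N.-C. Huang, et al. Much ado about noising: Dispelling the myths of generative robotic control. arXiv:2512.01809, 2025.

F. Permenter and C. Yuan. Interpreting and improving diffusion models from an optimization perspective. In *ICML*, 2024.

Y. Shi, Z. Wang, S. Rahimi, Z. E. Ross, and Y. Yue. FOCO: Test-time refinement for PDE surrogates via flow corrector. arXiv:2612.30221, 2026.

H. Wu, H. Luo, H. Wang, J. Wang, and M. Long. Transolver: A fast transformer solver for PDEs on general geometries. In *ICML*, 2024.

Z. Zhang, L. Gao, M. Gu, X. Chen, M. Luo, K. Lyu, and T. He. Self-conditioning enables deep sequential reasoning in flow matching. arXiv:2610.19628, 2026.

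## A. More Results

**Proposition A.1** (Coverage from random forcing). *Consider $F_i(x_{V_i};\theta_i)=b_i$ with $P_i=(\theta_i,b_i)$ and $b$ independent of $\theta$. Suppose that $F(\cdot;\theta)$ is a bijection of $\mathbb R^n$ fixing $0$, that it and its inverse are $L$-Lipschitz with $L\ge2$, and that $F_i$ increases in $x_i$ with slope at least $1/L$.*

*(a) If $b$ is a nondegenerate Gaussian vector, Assumption 3.1 holds.*

*(b) Suppose that the $b_i$ are i.i.d. Student variables with three degrees of freedom, and that each node lies in at most $m+1$ sets $V_i$. Then $P$ is regular with probability at least $1-\zeta$, with $\nu=\nu(m)$ and $\Lambda=(nL/\zeta)^{C(m)}$.*

*Proof.* Given $\theta$, the solution has density $p_\theta(x)=p_b(F(x))\,|\det\nabla F(x)|$. Let $\bar p$ be the density of $x^*_{V_i}$ given $\theta_i$. It is an average of marginals of the $p_\theta$. Changing variables from $x_i$ to $b_i$ shows that $q_i$ has density at least $\bar p(z(w))/(L\,p_{b_i}(b_i))$. Since $p_{b_i}$ is bounded and $|\varphi_i(w)|\le L|b_i|+L^2|w|$, it suffices to bound $\bar p$ from below.

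In case (a), $p_\theta(x)\ge ce^{-C|x|^2}$ uniformly in $\theta$, and $\bar p$ inherits a bound of this form.

In case (b), let $x$ and $x'$ agree outside $V_i$. At most $m'=(m+1)^2$ components of $F$ involve $V_i$. Hence $\nabla F(x)^{-1}\nabla F(x')$ has at most $m'$ eigenvalues different from $1$, each of modulus at least $L^{-2}$. The Student density satisfies $p(b')\ge(1+|b-b'|)^{-4}p(b)$. Therefore, almost everywhere,

$$p_\theta(x')\ge\big(L(1+|x-x'|)\big)^{-6m'}p_\theta(x).$$

This inequality passes to $\bar p$. Since $\mathbb E[|x^*|^2\mid\theta]\le3nL^2$, the ball of radius $L\sqrt{6n}$ carries at least half the mass of $\bar p$. Averaging over that ball gives $\bar p(z)\ge(nL(1+|z|))^{-C(m)}$. Finally, $|x^*|\le L|b|$, and $|b|\le\sqrt{3n/\zeta}$ with probability at least $1-\zeta$. □

## B. Proofs

### B.1. Convergence of the Minimizer

The following lemma is a standard relaxation estimate, stated uniformly in the damping.

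**Lemma B.1** (Every positive damping contracts). *Under Assumption 2.1 there is a function $E$, $G$-Lipschitz for $\|\cdot\|_\infty$, with $E(x^*)=0$ and $E(y)\ge\|y-x^*\|_\infty$, such that*

$$E(y-\eta\Omega\delta(y))\le(1-\eta\lambda)E(y)$$

*for all $0\le\eta\le\eta_0$ and all diagonal $\Omega$ with entries in $[\omega,1]$. The same holds with $(\omega/4,\lambda/4)$ in place of $(\omega,\lambda)$.*

*Proof.* In case (M), take $E(y)=\|y-x^*\|_\beta$. The new error at node $i$ is $(1-\eta\omega_i)(y_i-x_i^*)+\eta\omega_i(\varphi_i(y_{U_i})-x_i^*)$. Its modulus is at most $\beta_i(1-\eta\omega\mu)E(y)$.

In case (V), normalize $\Phi(x^*)=0$ and take $E=\sqrt{2\Phi/\mu}\ge|y-x^*|$. We have $2\mu\Phi\le|\nabla\Phi|^2\le2L\Phi$. The upper bound gives $|\nabla E|\le\sqrt{L/\mu}$ away from $x^*$, which proves the Lipschitz claim. Also $\partial_i\Phi(y)=\gamma_i\delta_i(y)$ for some $\gamma_i\in[\mu_0,L]$. For $u=\Omega\delta(y)$, it follows that

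$$\nabla\Phi\cdot u\ge\mu_0|u|^2,\qquad \nabla\Phi\cdot u\ge(\omega/L)|\nabla\Phi|^2.$$

Consequently, for $\eta\le\mu_0/L$,

$$\Phi(y-\eta u)\le\Phi-\eta\nabla\Phi\cdot u+\tfrac L2\eta^2|u|^2\le\Phi-\tfrac\eta2\nabla\Phi\cdot u\le(1-2\eta\lambda)\Phi.$$

Taking square roots proves the claim. In both cases $\omega$ was used only as a lower bound on $\Omega$, which gives the last assertion. □

*Proof of Theorem 3.3.* In the variable $x$, the weights in Eq. (5) are $\exp(-|x_{V_i}-tz(w)|^2/2(1-t)^2)$. Their integral is bounded below on compact subsets of $\mathbb R^n\times[0,1)$, and $q_i$ has a finite second moment. Hence $v$ is continuous and locally Lipschitz in $x$, including at $t=0$. This gives local existence and uniqueness. On compact subintervals of $(0,1)$, Eq. (8) with $\rho=1$ shows that $v$ grows at most linearly, so the solution does not explode.

For $s\ge0$, put $\psi(s)=e^{-s}\sqrt{1+s}$ and note that $1+|y|\le C(1+E(y))$. By Eqs. (4) and (6) and Lemma B.1, the upper right derivative of $E(y(s))$ is at most

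$$-\lambda E+C\psi(s)(1+E).$$

Since $\lambda\le1/2$, the function $e^{\lambda s}\psi(s)$ is integrable. Grönwall's inequality shows that $e^{\lambda s}E(y(s))$ is bounded. Now $x_t-x^*=t(y-x^*)-(1-t)x^*$ gives Eq. (9).

For the Euler scheme, once $\sigma_k\le1$, the same estimates give

$$E(y_{k+1})\le(1-\eta\lambda)E(y_k)+C\sqrt k\,(1-\eta)^k\big(1+E(y_k)\big).$$

Because $1-\eta<1-\eta\lambda$, the discrete Grönwall inequality shows that $(1-\eta\lambda)^{-k}E(y_k)$ is bounded. □

### B.2. Robustness to Excess Loss

*Proof of Theorem 3.4.* Fix a regular $P$. Each $\delta_i$ is $c_1$-Lipschitz for $\|\cdot\|_\infty$, where $c_1=1+\kappa\sqrt m$, and it vanishes at $x^*$. All noise levels lie in $[H^{-2}/2,2H]$, and $\sigma_J\le2H^{-2}$.

Suppose that $\|y_{V_i}\|_\infty\le3H$. Then $h$ and $|w^\circ|$ in Eq. (8) are at most $CH$. With $\rho=H^{-5}$, regularity gives $q_i(B(w^\circ,\rho))\ge H^{-C}$. Thus $|g_i|\le C_2\sigma_j\sqrt{\log H}$ at every level, with $C_2=C_2(m,\kappa,\nu)$. Choose $C_1$ so that $B\ge C_2\sqrt{\log H}+c_1+1$, and then choose $C_0\ge\max(3,64C_1)$.

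**Accuracy of the queries** Define

$$\mathcal T_{ij}=\{y_{V_i}:\ \|y_{V_i}\|_\infty\le3H,\ |\delta_i(y)|\le9B\sigma_j/\omega\}.$$

Call a query $y^j$ *bad at $i$* if $y^j_{V_i}\in\mathcal T_{ij}$ and $|\hat D_i-D_i|>\sigma_j$ there. On $\mathcal T_{ij}$, the training density of $y_{V_i}$ given $P_i$ is at least

$$(2\pi\sigma_j^2)^{-|V_i|/2}\,q_i(B(w^\circ,\rho))\,e^{-(h+\kappa'\rho)^2/2\sigma_j^2}\ \ge\ H^{-C}\sigma_j^{-|V_i|}.$$

Given $P$, $\sigma_0$ and the past, the density of $y^j_{V_i}$ is at most $\sigma_j^{-|V_i|}$. By Markov's inequality, the conditional probability that the query is bad at $i$ is at most $H^C\sigma_j^{-2}\,\mathbb E[|\hat D_i-D_i|^2\mid P_i]$, with the expectation taken under the training law at level $\sigma_j$.

We have $|\hat D-D|=(1-t)|\hat v-v|\le\sigma|\hat v-v|$. The time $t_j=1/(1+\sigma_j)$ has density at most $H^C$. By orthogonality, $\int_0^1\mathbb E|\hat v-v|^2dt=\mathcal L(\hat v)-\mathcal L(v)$. Now average over $P$ and $\sigma_0$, and sum over nodes, levels and rounds. The probability that $P$ is regular and some query is bad is at most $H^C(\mathcal L(\hat v)-\mathcal L(v))$.

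**One round** Assume that no query is bad and that $\|x\|_\infty\le H$. Fix $i$. We claim that $\omega|\delta_i(x)|\le8B\sigma_j$ at each level up to and including the selected one, or at all levels if none is selected. For $j=0$, this follows from $|\delta_i(x)|\le2c_1H$. If it holds at level $j$, then $y^j_{V_i}\in\mathcal T_{ij}$, and the choice of $B$ gives

$$|u_i^j-\omega_i\delta_i(x)|\le B\sigma_j\qquad\text{for some }\omega_i\in[\omega,1].$$

If level $j$ is not selected, then $\omega|\delta_i(x)|\le4B\sigma_j$, which is the claim at level $j+1$.

If level $j$ is selected, then $|\omega_i\delta_i(x)|\ge2B\sigma_j$. Hence $u_i/2=\omega_i'\delta_i(x)$ with $\omega_i'\in[\omega/4,3/4]$. If no level is selected, then $u_i/2=0$ differs from $\omega\delta_i(x)$ by at most $4B\sigma_J\le8BH^{-2}$. By Lemma B.1, the next iterate satisfies

$$E(x^+)\le(1-\eta_0\lambda/4)E(x)+8\eta_0GBH^{-2}.$$

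**All rounds** Since $E(0)\le G\Lambda$, after $k$ rounds we have

$$E(x)\le(1-\eta_0\lambda/4)^kG\Lambda+\frac{32GB}{\lambda H^2}.$$

The last term is at most $32C_1\varepsilon/C_0\le\varepsilon/2$. Thus $\|x\|_\infty\le\Lambda+G\Lambda+1\le H$, which closes the induction on rounds. After the final round, the first term is at most $G\Lambda/H\le\varepsilon/2$. □

### B.3. Step Complexity for the Poisson Problem

*Proof of Theorem 4.1.* Write $\|e\|=(\mathbb E|e|^2/n)^{1/2}$. The eigenvalue of $A$ at frequency $2\pi k/N$, with $\|k\|_\infty\le N/2$, is at least $(1+16|k|^2)/N^2$. Since $d\le3$, we get $\operatorname{tr}A^{-2}\le CN^4$. The constant mode therefore carries a fixed fraction of $\|x^*\|^2$, and the Green's function $\Gamma$ satisfies $|\Gamma|^2\le CN^{4-d}$.

**Regression** The best predictor of radius $r$ is the convolution of $b$ with $\Gamma\mathbf 1_{|j|\le r}$. Its constant mode is that of $x^*$ multiplied by $N^{-2}\sum_{|j|\le r}\Gamma(j)$. By Cauchy–Schwarz, this factor is at most $C((r+1)/N)^{d/2}$, which is below $1/2$ for $r\le cN$ and large $N$. This proves (i). In particular, let $R_i=\mathbb E[x_i^*\mid b_i]$ and $e_R=R-x^*$. Then $\|e_R\|\le1$, and the constant mode of $e_R$ has norm at least $c$.

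**The exact denoiser** Put $c_*=A_{ii}/|a_i|^2$ and $T=I-c_*A$. The $i$-th row of $T$ is orthogonal to $a_i$ and has squared norm $T_{ii}\le1$. The posterior mean $D_i$ is linear in $(y_{V_i},b_i)$. By lattice symmetry, it depends only on $b_i$, $y_i$ and the sum of the neighbors of $y_i$. Equivalently, it depends only on

$$b_i,\qquad (Ay-b)_i=\sigma(Ax_0)_i,\qquad y_i-c_*(Ay-b)_i=x_i^*+\sigma(Tx_0)_i.$$

The second variable is independent of $(b,(Tx_0)_i)$ and can be dropped. Scalar Gaussian conditioning then gives

$$D(y,\sigma)-x^*=(1-\chi)\,T(y-x^*)+\chi\,e_R,\qquad \chi=\frac{\sigma^2T_{ii}}{\|e_R\|^2+\sigma^2T_{ii}}.$$

The Euler errors $e_k=y_k-x^*$ therefore satisfy $e_1=e_R+\sigma_1x_0$ and

$$e_{k+1}=(1-\eta_k)e_k+\eta_k\big((1-\chi_k)Te_k+\chi_ke_R\big). \tag{13}$$

The top eigenvalue of $T$ is $\tau=1-c_*N^{-2}$. The eigenvalues of $c_*A$ are at most $2A_{ii}^2/(A_{ii}^2+2d)\le2-c$. Hence $T$ has operator norm $\tau$ for large $N$.

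**Upper bound** For $\sigma_k=2^{-k}$, we have $\eta_k\ge1/2$ and $\chi_k\le C4^{-k}$. Thus $\|e_{k+1}\|\le\frac{1+\tau}2\|e_k\|+C4^{-k}$, which proves (ii).

**Lower bound** The constant mode of $\mathbb E[e_k\mid b]$ is $f_k$ times that of $e_R$, where $f_1=1$. Eq. (13) keeps $f_k$ in $[0,1]$ and gives

$$f_{k+1}\ge(1-\eta_k+\eta_k\tau)f_k\ge\tau^{\eta_k}f_k.$$

Finally, $\sum_{k=1}^{K-1}\eta_k\le1+\log(\sigma_1/\sigma_{K-1})$, and on the uniform grid $\sigma_1/\sigma_{K-1}=(K-1)^2$. This proves (iii). □

### B.4. The Error Exponent

*Proof of Theorem 4.2.* Consider one window $(V,W)$ with projector $\Pi$. Given $b_W$, the vector $x_V^*$ is Gaussian with a mean $\bar x$ satisfying $\Pi\bar x=\Pi x_V^*$. The range of its covariance $\Sigma$ is exactly the kernel of $\Pi$ in $\mathbb R^V$. Its posterior mean is therefore

$$y_V-\Pi(y_V-x_V^*)-\sigma^2(\Sigma+\sigma^2I)^{-1}(I-\Pi)(y_V-\bar x),$$

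and $(\Sigma+\sigma^2I)^{-1}(I-\Pi)$ stays bounded as $\sigma\to0$. In both settings, $e=y-x^*$ thus solves

$$e'=-(M+Y(s))e+f(s),\qquad \|Y(s)\|+|f(s)|\le Ce^{-2s}\quad(s\ge0).$$

The diagonal entries of $M$ are at most $1$, so $\alpha\le1$. For every $\alpha'<\alpha$, we have $\|e^{-Ms}\|\le Ce^{-\alpha's}$. Variation of constants and Grönwall's inequality give $|e(s)|\le C(1+|e(0)|)e^{-\alpha's}$. This proves the upper bound.

For the lower bound, choose $u_\infty\ne0$ with $M^\top u_\infty=\zeta u_\infty$ and $\operatorname{Re}\zeta=\alpha$. The matrix $e^{-(M^\top-\zeta I)s}$ grows at most polynomially in $s\ge0$. For large $s_0$, the contraction principle therefore gives a bounded solution on $[s_0,\infty)$ of

$$u(s)=u_\infty-\int_s^\infty e^{-(M^\top-\zeta I)(s'-s)}\,Y(s')^\top u(s')\,ds',$$

and $u(s)\to u_\infty$. The function $\psi=e^{\zeta s}u$ is a nonzero solution of $\psi'=(M+Y)^\top\psi$. If $\Psi$ is the fundamental matrix of the homogeneous error equation, then $\psi^\top\Psi$ is a nonzero constant. Hence $\|\Psi(s)\|\ge ce^{-\alpha s}$.

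The map from $x_0$ to $e(0)$ is the flow of an affine ODE over $t\in[0,1/2]$, followed by an invertible affine map. So $e(0)$ has a nondegenerate covariance, and $\operatorname{tr}\operatorname{Cov}e(s)\ge ce^{-2\alpha s}$. Since $x_t=ty$, this proves the lower bound. □

### B.5. Spectra of the Learned Solvers

We use Theorem 1.3 of Levine and Peres (2009) in the following form. The divisible sandpile started from mass $\mathfrak m$ at $0\in\mathbb Z^d$ ends in a configuration $f=\mathfrak m\mathbf 1_0+\Delta u$ with $0\le f\le1$. The function $u$ is supported where $f=1$, and these sites lie within distance $(\mathfrak m/\operatorname{vol}B(0,1))^{1/d}+c_d$ of the origin.

*Proof of Corollary 4.3.* Let $W=\{j\in\mathbb Z^d:|j|\le r\}$, and let $V$ consist of $W$ and its neighbors. Put $\ell(\xi)=\sum_a(2-2\cos\xi_a)$. Let $p_z$ minimize $\int|1-p\cdot(\ell-z)|^2d\xi$ over trigonometric polynomials $p$ with frequencies in $W$. The Gram matrix of this problem is positive definite for every real $z$. The coefficients of $p_z$ are therefore rational functions of $z$ over $\mathbb Q$ with no real poles. By uniqueness, $p_z$ is real and has all the lattice symmetries. For $A=-\Delta-zI$ and $N>2r+2$, Eq. (11) shows that the eigenvalues of $M$ are

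$$p_z(\xi)\,(\ell(\xi)-z),\qquad \xi\in(2\pi/N)\mathbb Z^d. \tag{14}$$

**Positivity of $p_0$** For $r=0$, we have $p_0=1/(2d+1)$. For large $r$, let $k$ be the kernel with Fourier transform $1-p_0\ell$. It has the least norm among kernels $\mathbf 1_0+\Delta u$ with $u$ supported in $W$. The sandpile with $\mathfrak m=\operatorname{vol}B(0,1)\,(r-c_d)^d$ provides the competitor $f/\mathfrak m$, so $|k|^2\le1/\mathfrak m$. Since $k$ is supported in $V$ and sums to $1$,

$$\Big\|k-\frac{\mathbf 1_V}{|V|}\Big\|_1^2\le|V|\Big(|k|^2-\frac1{|V|}\Big)\le\frac{|V|}{\mathfrak m}-1=O(1/r). \tag{15}$$

Now $p_0\ell=\sum_jk(j)(1-\cos j\cdot\xi)$. For $\xi\in[-\pi,\pi]^d$ and $j\in V$, we have $1-\cos j\cdot\xi\le C\min(1,r^2|\xi|^2)$. The uniform average of this quantity over $V$ is at least $c\min(1,r^2|\xi|^2)$. Indeed, $V$ contains a centered cube of comparable size, on which the average of the cosine is a product of normalized Dirichlet kernels. By Eq. (15), $p_0>0$ everywhere for large $r$. Moreover,

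$$p_0(0)=\tfrac12\sum_jk(j)j_1^2\sim\frac{r^2}{2d+4}.$$

**Part (i)** For $z=-N^{-2}$, the symbols $p_z$ converge uniformly to $p_0>0$. Multiplying Eq. (14) by $N^2$ gives $p_z(\xi)(1+N^2\ell(\xi))$, whose minimum tends to $\alpha_r=p_0(0)$.

**Part (ii)** On the diagonal $\xi=(\theta,\dots,\theta)$, write $p_z=Q(\ell,z)$. Here $Q$ is a polynomial in $\ell\in[0,4d]$ with coefficients in $\mathbb Q(z)$. The rational function $Q(z,z)$ is nonzero, since $Q(0,0)=p_0(0)>0$. It therefore does not vanish at a transcendental $z$. Hence $Q(\ell,z)(\ell-z)$ changes sign at $\ell=z$ and is negative on an open interval. For large $N$, some diagonal grid frequency falls in that interval. Finally, $A$ is invertible because the eigenvalues of $\Delta$ are algebraic.

**Part (iii)** Let $A$ be the circulant matrix with first row $(200,-1,-94,-1,0,-1,-94,-1)$, and let every output see the whole state. The matrix is symmetric and strictly diagonally dominant, so (V) and (M) hold. Its eigenvalues, in Fourier order, are $8,200,388,200,16,200,388,200$.

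If $W_i=\{i\}$, then $M$ is a positive multiple of $A$, so $\alpha>0$. Now let $W_i$ omit only $i+4$ modulo $8$. Then $I-\Pi_i$ projects onto column $i+4$ of $A^{-1}$, which we call $\gamma$. The $i$-th row sum of $I-M$ is

$$\frac{\gamma_i\sum_j\gamma_j}{|\gamma|^2}=\frac{\frac18\left(\frac18+\frac1{16}+\frac2{388}-\frac4{200}\right)}{\frac1{8^2}+\frac1{16^2}+\frac2{388^2}+\frac4{200^2}}>1.09.$$

The constant vector is thus an eigenvector of $M$ with eigenvalue below $-0.09$.

**Part (iv)** A vector annihilated by every $\Pi_p$ is orthogonal to all rows of $A$, so it is zero. Hence $\sum_p\Pi_p$ is positive definite, and $M$ is similar to a positive definite matrix. □

## C. Limitations

We restrict the information available to a network, rather than its parameter count, and we do not analyze optimization or sample complexity. The standard sampler is analyzed for the exact population minimizer. The guarantee for imperfect networks uses a different sampler, and it is polynomial only for bounded stencils and heavy-tailed data.

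Coverage can fail when the problems vary along only a few parameters, as in several benchmarks of Li et al. (2026). Our results therefore do not explain the gains those authors observe with two Euler steps. Finally, the learned solver has the cost of Jacobi relaxation. Whether a multiscale architecture trained with the same loss attains the cost of multigrid remains open.
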